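\documentclass[12pt,reqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\cs{{\mathcal S}}
\def\e{\varepsilon}

\begin{document}

\begin{center}
{\Large {\bf On a short proof of the strong convergence theorem for a
finite family of total asymptotically $I$-nonexpansive mappings}}\\[8mm]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Mukhamedov and Saburov proved that their explicit iterative scheme for
finite families of total asymptotically $I_i$-nonexpansive mappings
$T_i$ and total asymptotically nonexpansive mappings $I_i$, defined on
a closed convex subset of a uniformly convex Banach space, converges
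strongly to a common fixed point. They assume that such a point exists,
the mappings are continuous and one of them is compact, the error
sequences are summable, the weights stay away from zero, and the gauge
functions grow at most linearly. We give a short proof which starts
from the definitions and quotes no auxiliary result. Instead of proving
asymptotic regularity, we show that a subsequential limit of one term
of the scheme is shared by all the other terms. The proof does not use
the growth condition, and it needs only local uniform convexity of the
space. The other hypotheses are retained.
\vskip 0.3cm \noindent
{\it Mathematics Subject Classification}: 47H09; 47H10; 47J25; 46B20
\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space and $K\subset X$ a nonempty closed
convex set. We write $F(T)$ for the fixed point set of a mapping
$T:K\to K$. A \emph{gauge} is a strictly increasing continuous function
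$\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. We are concerned with
the following two classes of mappings.

\begin{definition}
Let $T,I:K\to K$.
\begin{itemize}
\item[(i)] $I$ is \emph{total asymptotically nonexpansive} \cite{ACZ}
if, for some gauge $\psi$ and some nonnegative null sequences
$\{\tilde\mu_n\}$, $\{\tilde\lambda_n\}$,
\begin{equation}\label{defI}
\|I^nx-I^ny\|\le\|x-y\|+\tilde\mu_n\psi(\|x-y\|)+\tilde\lambda_n
\end{equation}
for all $x,y\in K$ and $n\ge1$.
\item[(ii)] $T$ is \emph{total asymptotically $I$-nonexpansive}
\cite{MS} if, for some gauge $\phi$ and some nonnegative null sequences
$\{\mu_n\}$, $\{\lambda_n\}$,
\begin{equation}\label{defT}
\|T^nx-T^ny\|\le\|I^nx-I^ny\|+\mu_n\phi(\|I^nx-I^ny\|)+\lambda_n
\end{equation}
for all $x,y\in K$ and $n\ge1$.
\end{itemize}
\end{definition}

The choice $\psi(t)=t$, $\tilde\lambda_n=0$ in \eqref{defI} gives the
asymptotically nonexpansive mappings of Goebel and Kirk \cite{GK}.

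Krasnosel'skii \cite{Kr} combined averaging, uniform convexity and
compactness to approximate a fixed point of a nonexpansive mapping, and
Schu \cite{Schu} did the same for asymptotically nonexpansive mappings.
Chidume and Ofoedu \cite{CO} considered finite families of total
asymptotically nonexpansive mappings. Mukhamedov and Saburov \cite{MS}
pointed out a gap in that work, and repaired it for the more general
process
\begin{equation}\label{scheme}
\left\{\begin{array}{l}
x_1\in K,\\[1mm]
x_{n+1}=\alpha_{0n}x_n+\sum\limits_{i=1}^m\alpha_{in}T_i^ny_n,\\[3mm]
y_n=\beta_{0n}x_n+\sum\limits_{i=1}^m\beta_{in}I_i^nx_n,\qquad n\ge1.
\end{array}\right.
\end{equation}
Here each $I_i$ is total asymptotically nonexpansive, each $T_i$ is
total asymptotically $I_i$-nonexpansive, and both sums, with their
leading terms, are convex combinations.

The main theorem of \cite{MS} (Theorem 3.7; we follow the numbering of
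the arXiv text) states that $\{x_n\}$ converges strongly to a common
fixed point of all the $T_i$ and $I_i$ under these hypotheses:
\begin{itemize}
\item[(a)] a common fixed point exists, the sequences in \eqref{defI}
and \eqref{defT} are summable, and the weights lie in a compact
subinterval of $(0,1)$;
\item[(b)] the mappings are continuous and one of them is compact;
\item[(c)] $X$ is uniformly convex;
\item[(d)] each gauge is bounded by a constant multiple of $t$ for
large $t$.
\end{itemize}
Its proof begins with a quoted lemma on convex combinations of two
sequences. This is extended to many sequences by induction, and then to
variable weights by extracting subsequences. From it the relations
\begin{equation}\label{regular}
\|x_n-T_i^nx_n\|\to0,\qquad \|x_n-I_i^nx_n\|\to0
\end{equation}
are derived, and compactness is used last. The shortest related proof
known to us is in the corrigendum \cite{CO2}, which treats the case
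where all $I_i$ are the identity. It also assumes (c) and (d) and
passes through \eqref{regular}, which it deduces from a many-point form
\cite{Z} of Xu's inequality \cite{Xu}. For a general principle that
shortens convergence proofs for related schemes, see \cite{SSY}.

The aim of this paper is to prove the theorem of \cite{MS} directly,
without any of these tools and without passing through \eqref{regular}.
Two observations make this possible. First, cutting a segment into
short pieces replaces \eqref{defI} and \eqref{defT} by one inequality,
which is the same for all $2m$ mappings and contains no gauge. Second,
in each of the two convex combinations in \eqref{scheme}, if one term
converges along a subsequence, then all terms converge along it to the
same point. The two combinations have the term $x_n$ in common. So the
limit supplied by the compact mapping spreads to every term of the
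scheme, and from step $n$ to step $n+1$. This forces it to be a common
fixed point.

The argument gives the conclusion under (a) and (b) in every locally
uniformly convex Banach space, with no need for (d) (Theorem
\ref{main}). We do not know of an earlier statement in this generality.

Several ingredients are old, and we record their origin. Subdividing a
segment is the device of Corson and Klee \cite{CK} (see also
\cite[Chapter 1]{BL}). Splitting a midpoint off a convex combination is
standard in uniformly convex spaces; compare Groetsch \cite{Gr}. The
product in Lemma \ref{limit} is the usual way of handling recursive
inequalities of the Tan--Xu type \cite{TX}. That compactness allows one
to relax uniform convexity was shown by Edelstein \cite{E} for a single
nonexpansive mapping. The comparison of two consecutive indices at the
end of the proof is taken from \cite{MS,CO2}.

\section{Preliminaries}

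A mapping is \emph{compact} if it sends bounded sets to relatively
compact sets.

The space $X$ is \emph{uniformly convex} if $\|u_n-v_n\|\to0$ for all
unit vectors $u_n,v_n$ with $\|u_n+v_n\|\to2$. It is \emph{locally
uniformly convex} \cite{L} if this is required only when $\{u_n\}$ is
constant. Thus every uniformly convex space is locally uniformly
convex. We use the latter property in the form
\begin{equation}\label{luc}
\|z_n\|\to\|q\|\ \text{ and }\ \|q+z_n\|\to2\|q\|
\quad\Longrightarrow\quad z_n\to q.
\end{equation}
This is trivial for $q=0$. Otherwise it is the definition applied to
$q/\|q\|$ and $z_n/\|z_n\|$.

Fix $m\ge1$ and mappings $T_i,I_i:K\to K$, $1\le i\le m$, and put
$\cs=\{T_1,\dots,T_m,I_1,\dots,I_m\}$. We shall refer to the following
conditions.
\begin{itemize}
\item[(A1)] For each $i$, the mapping $I_i$ satisfies \eqref{defI} with
a gauge $\psi_i$ and summable nonnegative sequences
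$\{\tilde\mu_{in}\}$, $\{\tilde\lambda_{in}\}$. The pair $T_i,I_i$
satisfies \eqref{defT} with a gauge $\phi_i$ and summable nonnegative
sequences $\{\mu_{in}\}$, $\{\lambda_{in}\}$.
\item[(A2)] The set $F=\bigcap_{S\in\cs}F(S)$ is nonempty.
\item[(A3)] $\sum_{j=0}^m\alpha_{jn}=\sum_{j=0}^m\beta_{jn}=1$ for all
$n$, and there is $a>0$ with $\alpha_{jn},\beta_{jn}\ge a$ for all
$j,n$.
\end{itemize}
These conditions follow from hypothesis (a) of the Introduction.

\section{Main results}

We begin with the only step in which the geometry of $X$ is used.

\begin{lemma}\label{spread}
Let $X$ be locally uniformly convex, and let
$w_n=\sum_{j=0}^mt_{jn}z_{jn}$, where $z_{jn}\in X$, $t_{jn}\ge a>0$
and $\sum_{j=0}^mt_{jn}=1$. Suppose that, for some $d\ge0$,
$$
\liminf_{n\to\infty}\|w_n\|\ge d,\qquad
\limsup_{n\to\infty}\|z_{jn}\|\le d\quad(0\le j\le m).
$$
Then $\|z_{jn}\|\to d$ for every $j$. If one of the sequences
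$\{z_{jn}\}_n$ converges to $q$ along a subsequence, then all of them
converge to $q$ along that subsequence.
\end{lemma}

\begin{proof}
Let $i\ne j$. Subtracting $a(z_{in}+z_{jn})$ from $w_n$ leaves
nonnegative coefficients with sum $1-2a$, so
$$
\|w_n\|\le a\|z_{in}+z_{jn}\|+(1-2a)\max_l\|z_{ln}\|.
$$
Hence $\liminf\|z_{in}+z_{jn}\|\ge2d$. By the triangle inequality and
the upper bounds, $\|z_{in}\|$ and $\|z_{jn}\|$ tend to $d$, and
$\|z_{in}+z_{jn}\|\to2d$. If $z_{in}\to q$ along a subsequence, then
$\|q\|=d$ and $\|q+z_{jn}\|\to2d$ along it. Now apply \eqref{luc}.
\end{proof}

Next we get rid of the gauges.

\begin{proposition}\label{estimate}
Under {\rm(A1)} there is a summable sequence $\e_n\ge0$ such that
\begin{equation}\label{key}
\|S^nx-S^ny\|\le\|x-y\|+\e_n(1+\|x-y\|)
\end{equation}
for all $S\in\cs$, $x,y\in K$ and $n\ge1$.
\end{proposition}

\begin{proof}
Suppose first that $\|x-y\|\le1$. By \eqref{defI},
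$\|I_i^nx-I_i^ny\|\le C$ for a constant $C$ independent of $i,n,x,y$.
So \eqref{defI} and \eqref{defT} give $\|S^nx-S^ny\|\le\|x-y\|+\e_n$,
where
$$
\e_n=\sum_{i=1}^m\big(\tilde\mu_{in}\psi_i(1)+\tilde\lambda_{in}
+\mu_{in}\phi_i(C)+\lambda_{in}\big).
$$
For arbitrary $x,y$, cut the segment $[x,y]\subset K$ into
$1+\lfloor\|x-y\|\rfloor$ equal pieces, each of length less than $1$,
and add the inequalities for the pieces.
\end{proof}

\begin{lemma}\label{limit}
Assume {\rm(A1)--(A3)}, and let $x_n,y_n$ be given by \eqref{scheme}.
For every $p\in F$ the finite limit $d=\lim\|x_n-p\|$ exists, and
$\limsup\|y_n-p\|\le d$.
\end{lemma}

\begin{proof}
The function $r(x)=1+\|x-p\|$ is convex, and
$r(S^nx)\le(1+\e_n)r(x)$ by \eqref{key}. Therefore
$$
r(y_n)\le(1+\e_n)r(x_n),\qquad r(x_{n+1})\le(1+\e_n)^2r(x_n).
$$
The products $P_n=\prod_{l\ge n}(1+\e_l)^2$ are finite and tend to $1$,
and the positive sequence $P_nr(x_n)$ is nonincreasing. So $r(x_n)$
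converges, and the first inequality gives the bound for $y_n$.
\end{proof}

We can now prove the convergence theorem. It contains
\cite[Theorem 3.7]{MS}.

\begin{theorem}\label{main}
Let $K$ be a nonempty closed convex subset of a locally uniformly
convex real Banach space $X$, and assume {\rm(A1)--(A3)}. If the
mappings $T_1,\dots,T_m,I_1,\dots,I_m$ are continuous and at least one
of them is compact, then the sequence $\{x_n\}$ given by \eqref{scheme}
converges strongly to a point of $F$.
\end{theorem}

\begin{proof}
After a translation we may assume that $0\in F$. Let $d=\lim\|x_n\|$.
The points $x_{n+1}$ and $y_n$ are weighted averages of the first and
the second of the rows
$$
\begin{array}{cccc}
x_n,&T_1^ny_n,&\dots,&T_m^ny_n;\\[1mm]
x_n,&I_1^nx_n,&\dots,&I_m^nx_n.
\end{array}
$$
By Lemma \ref{limit} and \eqref{key}, the norm of each entry has upper
limit at most $d$. Since $\|x_{n+1}\|\to d$, Lemma \ref{spread} applies
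to the first row. In particular, using \eqref{key} again,
$d=\lim\|T_1^ny_n\|\le\liminf\|y_n\|$, so it applies to the second row
too. The rows share the entry $x_n$, and we conclude:
\begin{itemize}
\item[$(*)$] \emph{if one entry converges to $q$ along a subsequence,
then all entries, and hence also $x_{n+1}$ and $y_n$, converge to $q$
along it.}
\end{itemize}

Each $S\in\cs$ occurs in an entry $S^nv_n$, where $\{v_n\}$ is
$\{x_n\}$ or $\{y_n\}$. Write $S^nv_n=S(S^{n-1}v_n)$ for $n\ge2$, and
note that $\{S^{n-1}v_n\}$ is bounded by \eqref{key}. Taking for $S$
the compact mapping, we obtain an entry which converges to some
$q\in K$ along a subsequence $\{n_k\}$. By $(*)$ we have
$x_{n_k+1}\to q$, so $(*)$ applies along $\{n_k+1\}$ as well.

Now let $S\in\cs$ be arbitrary. Along both $\{n_k\}$ and $\{n_k+1\}$ we
have $v_n\to q$ and $S^nv_n\to q$, and therefore $S^nq\to q$ by
\eqref{key}. As $S$ is continuous,
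$$
Sq=\lim_{k\to\infty}S(S^{n_k}q)=\lim_{k\to\infty}S^{n_k+1}q=q.
$$
Thus $q\in F$. By Lemma \ref{limit} the sequence $\|x_n-q\|$ has a
limit, and this limit is $0$ because $x_{n_k}\to q$.
\end{proof}

{\bf Remark.} When every $I_i$ is the identity, $y_n=x_n$ and Theorem
\ref{main} yields \cite[Theorem 12]{CO2}. Moreover, (A1) enters only
through \eqref{key}, and the proof of \eqref{key} for $I_i$ uses only
\eqref{defI}. Hence Theorem \ref{main} remains true if (A1) is replaced
by the assumption that each of the $2m$ mappings is total
asymptotically nonexpansive with summable sequences, with no relation
between $T_i$ and $I_i$.

\medskip
{\bf Remark.} The other convergence theorem of \cite{MS} (Theorem 3.5
there) follows just as quickly, and without (c) or (d). Let $X$ be any
real Banach space, assume (A1)--(A3), and let the mappings be
continuous, so that $F$ is closed. Then $\{x_n\}$ converges to a point
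of $F$ if and only if $\liminf\operatorname{dist}(x_n,F)=0$. Necessity
is clear. For sufficiency, the proof of Lemma \ref{limit} gives
$1+\|x_l-p\|\le P_n(1+\|x_n-p\|)$ for all $l\ge n$ and $p\in F$, whence
$$
\operatorname{diam}\{x_l:l\ge n\}\le
2\big[P_n(1+\operatorname{dist}(x_n,F))-1\big].
$$
The right-hand side has lower limit $0$. So $\{x_n\}$ is a Cauchy
sequence, and its limit is at distance $0$ from the closed set $F$.

\begin{thebibliography}{99}

\bibitem{ACZ} Ya.~I. Alber, C.~E. Chidume, H. Zegeye, Approximating
fixed points of total asymptotically nonexpansive mappings,
\textit{Fixed Point Theory Appl.} \textbf{2006} (2006), Article ID
10673.

\bibitem{BL} Y. Benyamini, J. Lindenstrauss, \textit{Geometric
Nonlinear Functional Analysis}, Vol.~1, Amer. Math. Soc., Providence,
2000.

\bibitem{CO} C.~E. Chidume, E.~U. Ofoedu, A new iteration process for
approximation of common fixed points for finite families of total
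asymptotically nonexpansive mappings, \textit{Int. J. Math. Math. Sci.}
\textbf{2009} (2009), Article ID 615107.

\bibitem{CO2} C.~E. Chidume, E.~U. Ofoedu, Corrigendum to \cite{CO},
arXiv:1011.1522 (2010).

\bibitem{CK} H. Corson, V. Klee, Topological classification of convex
sets, in: \textit{Convexity}, Proc. Sympos. Pure Math. \textbf{7},
Amer. Math. Soc., Providence, 1963, 37--51.

\bibitem{E} M. Edelstein, A remark on a theorem of M.~A. Krasnoselski,
\textit{Amer. Math. Monthly} \textbf{73} (1966), 509--510.

\bibitem{GK} K. Goebel, W.~A. Kirk, A fixed point theorem for
asymptotically nonexpansive mappings, \textit{Proc. Amer. Math. Soc.}
\textbf{35} (1972), 171--174.

\bibitem{Gr} C.~W. Groetsch, A note on segmenting Mann iterates,
\textit{J. Math. Anal. Appl.} \textbf{40} (1972), 369--372.

\bibitem{Kr} M.~A. Krasnosel'skii, Two remarks on the method of
successive approximations, \textit{Uspekhi Mat. Nauk} \textbf{10}
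(1955), no.~1, 123--127.

\bibitem{L} A.~R. Lovaglia, Locally uniformly convex Banach spaces,
\textit{Trans. Amer. Math. Soc.} \textbf{78} (1955), 225--238.

\bibitem{MS} F. Mukhamedov, M. Saburov, On unification of the strong
convergence theorems for a finite family of total asymptotically
nonexpansive mappings in Banach spaces, \textit{J. Appl. Math.}
\textbf{2012} (2012), Article ID 281383; arXiv:1005.5072.

\bibitem{SSY} S. Saejung, S. Suantai, P. Yotkaew, A note on ``Common
fixed point of multistep Noor iteration with errors for a finite family
of generalized asymptotically quasi-nonexpansive mappings'',
\textit{Abstr. Appl. Anal.} \textbf{2009} (2009), Article ID 283461.

\bibitem{Schu} J. Schu, Weak and strong convergence to fixed points of
asymptotically nonexpansive mappings, \textit{Bull. Austral. Math.
Soc.} \textbf{43} (1991), 153--159.

\bibitem{TX} K.-K. Tan, H.-K. Xu, Approximating fixed points of
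nonexpansive mappings by the Ishikawa iteration process, \textit{J.
Math. Anal. Appl.} \textbf{178} (1993), 301--308.

\bibitem{Xu} H.-K. Xu, Inequalities in Banach spaces with applications,
\textit{Nonlinear Anal.} \textbf{16} (1991), 1127--1138.

\bibitem{Z} H. Zegeye, A hybrid iteration scheme for equilibrium
problems, variational inequality problems and common fixed point
problems in Banach spaces, \textit{Nonlinear Anal.} \textbf{72} (2010),
2136--2146.

\end{thebibliography}

\end{document}
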